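# A short proof of the $2+\epsilon$ approximation for the k-MST problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora and Karakostas showed that the cheapest tree on $k$ vertices of an undirected graph with non-negative edge costs (k-MST) can be approximated within a factor $2+\epsilon$ in time $n^{O(1/\epsilon)}$. We give a short proof that avoids the primal-dual method: the algorithm repeatedly solves a linear program and contracts an edge. For $0<\epsilon\le 1/2$ it runs in time $n^{O(\log(1/\epsilon))}$. Under the triangle inequality, the same argument gives a factor $2+\epsilon$ for the cheapest tour on $k$ vertices, in time $n^{O((1/\epsilon)\log(1/\epsilon))}$.

## 1 Introduction

An instance of the k-MST problem consists of an undirected graph $G=(V,E)$ on $n$ vertices, non-negative rational edge costs $c_e$, and an integer $k$. We seek a cheapest *k-tree*, that is, a tree in $G$ with exactly $k$ vertices. Ravi et al. [20] proved the problem **NP**-hard and gave an $O(\sqrt k)$ approximation. The factor was later brought down to a constant [6], to 3 [10] and to 2.5 [2], and then to $2+\epsilon$ by Arora and Karakostas [1]. Garg [11] removed the $\epsilon$, and Breen, Mirka, Wang and Williamson [8] gave a cleaner account of his algorithm. Recently Gholami et al. [12] reached 1.94281. The companion k-TSP problem asks for a cheapest tour on $k$ points of a metric space, and the factors of [1, 10, 11] hold for it too.

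We give a new proof of the theorem of [1]. For $0<\epsilon\le1/2$, our algorithm is deterministic and finds a k-tree of cost at most $2+\epsilon$ times the optimum in time $n^{O(\log(1/\epsilon))}$. (Running times omit a fixed polynomial in the input length.) The factor is weaker than those of [11, 12]; the contribution is the simplicity of the proof.

To see what is saved, consider the plan shared by [1, 8, 11, 12]. Each vertex receives a budget, and a tree is grown and pruned by the method of Goemans and Williamson [13]. As the budget varies, the size of this tree can jump past $k$. One must therefore locate a critical budget, compare the runs on its two sides, and interpolate between their trees while preserving the primal-dual bound. For the last step, [1] refers to [10]. The simplest treatment we know, [8], needs a parametric search, a case analysis of simultaneous events, and a procedure that changes the tie-breaking one event at a time. The corresponding step in [12] changes one edge or one pruning decision at a time.

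Our proof has no budgets, dual variables or ties. We keep the equation "there are $k$ vertices" in a linear program for *tours*. A counting argument shows that an extreme point has an edge that can be contracted at no loss, unless at most one vertex remains besides the root. Repeated contraction therefore yields an integral solution together with a fraction of a single tree, and we replace that fraction by a few subtrees. The factor 2 comes from doubling edges of the optimum tree to obtain a tour. A little guessing lets us leave some edges undoubled, and this saving pays for connecting the pieces. Apart from textbook facts, we use only the polynomial-time solvability of linear programs.

Several ingredients come from earlier work. Guessing a few vertices and edges of the optimum and discarding everything far from them is the idea of [1]. Our LP is a variant of the prize-collecting TSP relaxation [4]. Solutions of that relaxation are known to decompose into trees [3, 5, 19], but this controls the number of vertices only on average. Trees are also compared with walks in [9]. Lemma 2.4 is an analogue of the fact, due to Boyd and Pulleyblank [7], that every extreme point of the subtour polytope has an edge of value 1. The uncrossing and iteration follow Jain [15]. Iterative rounding is used with a cardinality constraint in [17], and shrinking rules for similar LPs appear in [16]. Prescribed vertices are merged into one root in [18], and pieces of a tree are linked to guessed vertices in [12]. Lemma 3.2 uses the heavy-child idea of [21].

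## 2 The LP formulation

We may assume that $G$ is simple and connected, since components can be treated separately. Let $T^*$ be an optimum k-tree and $OPT$ its cost. For a forest $F$ we write $|F|$ for its number of vertices. Fix an integer $p\ge4$, to be chosen later.

A *guess* consists of a non-empty set $R$ of at most $6p$ vertices, a set $M$ of at most $12p$ edges, and a radius $\rho$. Let $W$ consist of $R$ and the endpoints of the edges in $M$. Let $d$ be the shortest-path distance in $G$ when the edges of $M$ are made free; *length* will always refer to $d$. We require $\rho$ to be one of the numbers $d(v,W)$, $v\in V$, so there are $n^{O(p)}$ guesses.

**LEMMA 2.1.** *There are a guess with $W\subseteq V(T^*)$ and a number $\kappa\ge0$ such that:*

*(a) the pairs in $W$ at distance at most $\kappa$ form a connected graph on $W$;*

*(b) every vertex of $T^*$ is within distance $\rho$ of $W$, and $\rho\le5\kappa$;*

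*(c) the vertices of $T^*$ outside $R$ can be covered by walks in $T^*$, each with both ends in $R$, of total length at most $2\,OPT-c(M)-12p\kappa$.*

*Proof.* Starting from any one vertex, grow a subtree $K$ of $T^*$ in $3p$ rounds. In each round, add the path from $K$ to a vertex that is farthest from $K$, as measured by cost in $T^*$. Let $R$ be the set of ends of these $3p$ paths, and put $\kappa=c(K)/(12p)$. If reaching some vertex from the final $K$ costs $t$, then each of the paths costs at least $t$. Hence $t\le c(K)/(3p)=4\kappa$.

Lay the paths end to end along $(0,12p\kappa]$, so that each edge $e$ occupies an interval $(a,a+c_e]$. Let $M$ be the set of edges whose interval contains one of $\kappa,2\kappa,\dots,12p\kappa$. Then $W$ cuts each path into segments, each of which is an edge of $M$ or costs at most $\kappa$. Every path after the first starts at a vertex of $W$ on an earlier path, so (a) holds. Also, every vertex of $K$ is within distance $\kappa$ of $W$, so (b) holds with $\rho=\max_{v\in T^*}d(v,W)$.

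For (c), take the edges of $K$ once and the other edges of $T^*$ twice. This multigraph is connected, and every vertex outside $R$ has even degree. Since $M\subseteq K$ is free, its length is at most $2\,OPT-c(K)-c(M)$. Merging $R$ into one vertex makes it Eulerian. Cutting an Euler tour at each visit to that vertex gives the walks. ∎

Because the algorithm contracts edges, we state the LP for any loopless multigraph $H$ with a root $r$ and a set $U$ of other vertices. Each edge $e$ has a length $\ell_e\ge0$. Each vertex $v$ has a length $\ell_v\ge 0$ and a weight $w_v$. Some vertices of $U$ are *terminals*. As usual, $\delta(S)$ is the set of edges with exactly one end in $S$, and $x(A)=\sum_{e\in A}x_e$.

$$
\begin{array}{rll}
\text{minimize} & \ell_r+\sum_{v\in U}\ell_vy_v+\sum_e \ell_ex_e\\[2pt]
\text{subject to} & x(\delta(v))=2y_v & (\forall v\in U)\\
& x(\delta(S))\ge 2y_v & (\forall v,S: v\in S\subseteq U)\\
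& w_r+\sum_{v\in U}w_vy_v=k\\
& y_v\le 1 & (\forall v\in U,\text{ with equality for terminals})\\
& x_e\ge0 & (\forall e)
\end{array}
$$

Violated cut constraints can be found by minimum cut computations. Hence the ellipsoid method finds an optimal extreme point, or reports infeasibility, in polynomial time [14].

The *graph of a guess* is the following $H$. The root stands for $R$ and has weight $|R|$. The set $U$ consists of the vertices $v\notin R$ with $d(v,W)\le\rho$, each of weight 1, and the terminals are $W\setminus R$. The graph is complete, with $\ell_{uv}=d(u,v)$ and $\ell_{rv}=d(R,v)$. All vertex lengths are 0.

**LEMMA 2.2.** *For the guess of Lemma 2.1, the LP is feasible and its value is at most $2\,OPT-c(M)-12p\kappa$.*

*Proof.* By (b), the vertices of $T^*$ outside $R$ lie in $U$. Shortcut the walks of (c) until each of these vertices is visited exactly once, and drop the walks that visit none of them. We obtain closed walks through $r$ in $H$. Let $x_e$ count the traversals of $e$, and let $y$ be the indicator of $V(T^*)\setminus R$. A closed walk through $r$ that visits $S\subseteq U$ crosses $\delta(S)$ at least twice, so $(x,y)$ is feasible. ∎

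For the rest of this section, let $H$ be arbitrary and let $(x,y)$ be a feasible solution whose coordinates are all positive. Put $y_r=1$.

**DEFINITION 1.** *An edge $e=uv$ is* full *if $x_e\ge y_u=y_v$.*

If $e=uv$ has both ends in $U$, the cut constraints for $\{u,v\}$ give $2y_u+2y_v-2x_e\ge2\max(y_u,y_v)$. Thus

$$x_e\le\min(y_u,y_v), \tag{2.1}$$

and equality is possible only if $e$ has no parallel edge.

For non-empty $S\subseteq U$, let $y_S=\max_{v\in S}y_v$, and call the vertices attaining this maximum the *leaders* of $S$. Call $S$ *tight* if $x(\delta(S))=2y_S$. Two sets *cross* if they meet and neither contains the other. Fix a maximal family $\mathcal L$ of tight sets no two of which cross. It contains all singletons of $U$. A real vector $z$ indexed by the edges *respects* a tight set $S$ if $z(\delta(S))=z(\delta(v))$ for every leader $v$ of $S$.

**LEMMA 2.3.** *A vector $z$ that respects every member of $\mathcal L$ respects every tight set.*

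*Proof.* Otherwise, among the tight sets that $z$ does not respect, choose $T$ crossing the fewest members of $\mathcal L$. Let $v$ be a leader of $T$ with $z(\delta(T))\ne z(\delta(v))$. By maximality, $T$ crosses some $S\in\mathcal L$. Let $u$ be a leader of $S$.

If neither $u$ nor $v$ lies in $S\cap T$, put $A=S\setminus T$ and $B=T\setminus S$. Otherwise let $A,B$ be $S\cap T$ and $S\cup T$, ordered so that $u\in A$ and $v\in B$. In either case, each edge occurs in $\delta(A),\delta(B)$ at most as often as in $\delta(S),\delta(T)$. Hence

$$2y_u+2y_v\le x(\delta(A))+x(\delta(B))\le x(\delta(S))+x(\delta(T))=2y_u+2y_v .$$

So $A$ and $B$ are tight, with leaders $u$ and $v$. Moreover, since $x>0$, each edge occurs equally often in the two pairs of cuts.

Any member of $\mathcal L$ that crosses $A$ or $B$ also crosses $T$ (check the members inside $S$, containing $S$, and disjoint from $S$). The set $S$ itself crosses neither. By the choice of $T$, then, $z$ respects $A$ and $B$. This gives

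$$z(\delta(T))=z(\delta(A))+z(\delta(B))-z(\delta(S))=z(\delta(v)),$$

a contradiction. ∎

**LEMMA 2.4.** *If $(x,y)$ is an extreme point with positive coordinates and no full edge, then $U$ is empty or consists of one vertex $q$ with $y_q<1$.*

*Proof.* Assume $U\neq\emptyset$. A non-singleton $S\in\mathcal L$ is partitioned by its *children*, the maximal members of $\mathcal L$ properly contained in it. Let $t_S$ be the number of children $C$ with $y_C=y_S$, and let $E_S$ be the set of edges joining different children. By tightness,

$$x(E_S)=\sum_{C\text{ child of }S}y_C-y_S\ \ge\ (t_S-1)\,y_S .$$

The middle expression is positive, so $E_S\ne\emptyset$. Every $e\in E_S$ has $x_e<y_S$, by (2.1) and because $e$ is not full. Therefore

$$|E_S|\ge t_S. \tag{2.2}$$

The sets $E_S$ are disjoint. Let $E_0$ consist of the remaining edges, which are those leaving a maximal member of $\mathcal L$. Let $t$ be the number of maximal members $C$ with $y_C=1$. Consider the following $\sum_S t_S+t+1$ equations in $z$:

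- $z(\delta(C))=z(\delta(S))$ whenever $C$ is a child of $S$ with $y_C=y_S$;
- $z(\delta(C))=0$ whenever $C$ is maximal with $y_C=1$;
- $\sum_{v\in U}w_v\,z(\delta(v))=0$.

Following the children from $S$ down to a leader shows that a solution $z$ respects every $S\in\mathcal L$. By Lemma 2.3 it respects every tight set. In particular, $z(\delta(v))=0$ whenever $y_v=1$. So for small $\eta>0$ both vectors $x\pm\eta z$ are feasible, with $y$ given by the degree equations. As $(x,y)$ is extreme, $z=0$. There are thus at least as many equations as edges, and (2.2) yields

$$|E_0|\le t+1. \tag{2.3}$$

Let $C$ be maximal with $y_C=1$. We claim that $x_e<1$ for every $e\in\delta(C)$. For an edge not at the root, this follows from (2.1), since $e$ is not full. Suppose $e=rv$ has $x_e\ge1$. Then $y_v<1$, since $e$ is not full, so $C-v$ still contains a leader of $C$. But

$$x(\delta(C-v))\le x(\delta(C))+2y_v-2x_e<2,$$

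which violates a cut constraint. This proves the claim. As $x(\delta(C))=2$, at least three edges leave $C$.

The root has at least one edge, because $x(\delta(U))>0$. Counting the ends of the edges in $E_0$ gives $2|E_0|\ge3t+1$, so $t\le1$ by (2.3). If $t=1$ then $|E_0|\ge3$, contrary to (2.3). Hence $t=0$, and $E_0$ consists of a single edge $e=rq$.

The maximal member $C$ containing $q$ has $x_e=2y_C\ge2y_q$, so $e$ is also the only edge at $q$. No edge leaves $U-q$, and since $y>0$ this set is empty. Finally, $y_q<1$ because $t=0$. ∎

## 3 The algorithm

For each guess, the procedure CONTRACT below rounds the LP, except for one tree that remains fractional. We then trim this tree and connect the pieces. Until the last step, all forests lie in the complete graph on $V$ with lengths $d$.

### 3.1 Procedure CONTRACT

The procedure starts from the graph of a guess whose LP is feasible, and repeats two steps.

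1. Compute an optimal extreme point $(x,y)$. Delete the edges with $x_e=0$ and the vertices with $y_v=0$.
2. If no edge is full, stop. Otherwise contract a full edge $e=uv$ and discard any loops. The new vertex has weight $w_u+w_v$ and length $\ell_u+\ell_v+\ell_e$. It is the root if $u$ or $v$ was the root; otherwise it is a terminal if $u$ or $v$ was one.

**LEMMA 3.1.** *Let $Z$ be the value of the initial LP. In polynomial time, CONTRACT yields a forest $F$ containing $W$, with exactly one vertex of $R$ in each component, a possibly empty tree $Q$ vertex-disjoint from $F$, and a number $\theta\in[0,1)$ such that*

$$|F|+\theta|Q|=k,\qquad d(F)+\theta\,d(Q)\le Z .$$

*Proof.* After the deletions, $(x,y)$ is an extreme point of the smaller LP, because solutions of that LP extend by zeros to solutions of the larger one.

When $e=uv$ is contracted, give the new vertex the value $y_u=y_v$ and keep all other values. If the new vertex is not the root, then by (2.1) we have $x_e=y_u$ and $e$ has no parallel edge. Its degree is therefore $4y_u-2y_u=2y_u$, as required. All other constraints are inherited from the old LP. In the objective, $\ell_ex_e$ is replaced by $\ell_ey_u$, which is no larger. So the LP stays feasible and its value never rises. There are fewer than $n$ contractions.

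Throughout, a vertex $v\in U$ stands for a tree of contracted edges with $w_v$ vertices and length $\ell_v$. In the same way, the root stands for a forest $F$ with one vertex of $R$ in each component. At the end, Lemma 2.4 applies. If $U=\{q\}$, let $Q$ be the tree of $q$ and $\theta=y_q$. Otherwise let $Q$ be empty and $\theta=0$. The two displayed relations come from the cardinality equation and the objective. Terminals are never deleted and $y_q<1$, so $W$ lies in $F$. ∎

#### 3.1.1 Trimming the fractional tree

We still need $\theta|Q|$ vertices of $Q$, at a length close to $\theta\,d(Q)$. A few subtrees suffice.

**LEMMA 3.2.** *Given a tree $Q$ and an integer $1\le j\le|Q|$, we can find in polynomial time a subforest with at least $j$ vertices, at most $p$ components, and length at most $(1+2^{4-p})\,\frac{j}{|Q|}\,d(Q)$.*

*Proof.* Root $Q$ anywhere, and let $Q_a$ be the subtree rooted at $a$. A *branch* at $a$ is the edge to a child $b$ together with $Q_b$. List the vertices in preorder, always exploring a longest branch last. Charge each vertex the length of the edge to its parent, if it has one. By averaging, some $j$ cyclically consecutive vertices have total charge $\beta\le\frac{j}{|Q|}d(Q)$. Take these vertices and their parent edges.

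The $j$ vertices form an interval $I$ of the list, with first vertex $u$, and possibly also an initial segment. The initial segment is connected and contains the root. Climbing from a vertex of $I$, we stay in $I$ until we reach the root or a vertex listed before $u$. Such a vertex has a child in $I$, so it is an ancestor of $u$. Let $a_1,\dots,a_s$ be the proper ancestors of $u$ that have a child in $I$, from the top down. Every component contains the root or some $a_i$, so we are done if $s<p$.

Suppose $s\ge p$. For $i<s$, the branch at $a_i$ containing $a_{i+1}$ begins before $u$, so any child of $a_i$ in $I$ begins a later branch. The last branch at $a_i$ is therefore listed after $Q_{a_{i+1}}$, and it is at least as long. Hence

$$d(Q_{a_i})\ge2\,d(Q_{a_{i+1}})\qquad(i<s).$$

The last branch at $a_2$ is listed between $u$ and a child of $a_1$ in $I$, so its whole length is charged to $I$. Thus $d(Q_{a_3})\le\beta$, and so $d(Q_{a_{p-1}})\le2^{4-p}\beta$. Add all of $Q_{a_{p-1}}$ to the subforest. Every component now contains the root or one of $a_1,\dots,a_{p-1}$. ∎

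### 3.2 Algorithm

**THEOREM 3.1.** *For every $0<\epsilon\le1/2$ there is a deterministic $n^{O(\log(1/\epsilon))}$ time algorithm that, given an undirected graph with non-negative rational edge costs that contains a k-tree, finds a k-tree of cost at most $(2+\epsilon)\,OPT$.*

*Proof.* Let $p=5+\lceil\log_2(1/\epsilon)\rceil$. For each of the $n^{O(p)}$ guesses whose LP is feasible, perform the two steps below. Output the cheapest tree found.

**Rounding.** Run CONTRACT to get $F$, $Q$ and $\theta$. If $\theta>0$, apply Lemma 3.2 to $Q$ with $j=k-|F|=\theta|Q|$. Let $X$ consist of the vertices of $F$ and of the resulting subforest, if any. Then $|X|\ge k$.

**Connecting.** Compute a minimum spanning tree of $X$ with respect to $d$, and replace its edges by the corresponding shortest paths in $G$. Take a spanning tree of their union, and remove leaves until $k$ vertices remain.

Consider the guess of Lemma 2.1, and let $Z$ be its LP value. The forest $F$ contains $W$ and has at most $6p$ components, each of which meets $W$. By (a), they can be joined by fewer than $6p$ edges of length at most $\kappa$. By (b) and the definition of $U$, each of the at most $p$ pieces of $Q$ can be joined to $W$ by an edge of length at most $5\kappa$. So the minimum spanning tree of $X$ has length at most

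$$d(F)+(1+2^{4-p})\,\theta\,d(Q)+11p\kappa\ \le\ (1+2^{4-p})Z+11p\kappa .$$

Restoring the costs of the edges in $M$ adds at most $c(M)$. By Lemma 2.2, the k-tree costs at most

$$\bigl(Z+c(M)+11p\kappa\bigr)+2^{4-p}Z\ \le\ 2\,OPT+2^{5-p}\,OPT\ \le\ (2+\epsilon)\,OPT. \qquad ∎$$

The proof also covers the rooted problem treated in [1], in which the tree must contain a given vertex. Grow $K$ from that vertex in Lemma 2.1, try only sets $R$ that contain it, and never remove it as a leaf.

## 4 The metric k-TSP problem

Suppose that $G$ is complete and its costs obey the triangle inequality. Let $L$ be the cost of an optimum tour on $k$ vertices. For $0<\epsilon\le 1/2$, put $p=6+\lceil\log_2(1/\epsilon)\rceil$ and $m=\lceil4p/\epsilon\rceil$.

Cut the optimum tour into $m$ arcs of equal cost, and let $W$ contain one vertex from each arc that has any. The largest distance $\rho$ from a tour vertex to $W$ is at most $L/m$. We guess $W$ and $\rho$ directly, take $M=\emptyset$, and let $R$ be a single vertex of $W$. The optimum tour is then a solution of the LP, so $Z\le L$.

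Now $F$ is a single tree, and the two steps of Section 3.2 give a k-tree of cost at most

$$(1+2^{4-p})L+pL/m\le(1+\epsilon/2)L .$$

Doubling this tree and shortcutting gives a tour on $k$ vertices of cost at most $(2+\epsilon)L$. The running time is $n^{O((1/\epsilon)\log(1/\epsilon))}$. So for this extension, unlike for k-MST, our exponent is larger than that of [1], by a logarithmic factor.

## 5 Conclusions

Much of the work in the primal-dual proofs goes into recovering the constraint on the number of vertices after it has been relaxed. Here the constraint is never relaxed. It adds one equation to the count in Lemma 2.4, and so leaves one fractional tree.

Our algorithm needs an LP solver, and it does not attain the factor 2 of [11] in polynomial time. For k-MST, the only loss beyond 2 is the term $2^{4-p}$ in Lemma 3.2. We do not know whether a different treatment of the last tree can remove this term with a guess of constant size.

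## References

[1] S. Arora and G. Karakostas. A $2+\epsilon$ approximation algorithm for the k-MST problem. In *Proceedings, 11th ACM-SIAM Symp. on Discrete Algorithms*, pp 754–759, 2000. Journal version: *Mathematical Programming*, 107:491–504, 2006.

[2] S. Arya and H. Ramesh. A 2.5-factor approximation algorithm for the k-MST problem. *Information Processing Letters*, 65:117–118, 1998.

[3] J. Bang-Jensen, A. Frank and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8:155–178, 1995.

[4] D. Bienstock, M. Goemans, D. Simchi-Levi and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59:413–420, 1993.

[5] J. Blauth and M. Nägele. An improved approximation guarantee for Prize-Collecting TSP. arXiv:2212.03776, 2022.

[6] A. Blum, R. Ravi and S. Vempala. A constant-factor approximation algorithm for the k-MST problem. In *Proceedings, 28th ACM Symp. on Theory of Computing*, pp 442–448, 1996.

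[7] S. Boyd and W. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming*, 49:163–187, 1990.

[8] E. Breen, R. Mirka, Z. Wang and D. Williamson. Revisiting Garg's 2-approximation algorithm for the k-MST problem in graphs. In *Proceedings, SIAM Symp. on Simplicity in Algorithms*, 2023. arXiv:2306.01867.

[9] K. Chaudhuri, B. Godfrey, S. Rao and K. Talwar. Paths, trees, and minimum latency tours. In *Proceedings, 44th IEEE Symp. on Foundations of Computer Science*, 2003.

[10] N. Garg. A 3-approximation for the minimum tree spanning k vertices. In *Proceedings, 37th IEEE Symp. on Foundations of Computer Science*, pp 302–309, 1996.

[11] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *Proceedings, 37th ACM Symp. on Theory of Computing*, pp 396–402, 2005.

[12] I. Gholami, M. T. Hajiaghayi, P. Jabbarzade, M. Mahdavi and C. Yun. A 1.94281-approximation for k-MST. arXiv:2612.22839, 2026.

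[13] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[16] G. Kobeaga, M. Merino and J. A. Lozano. On solving cycle problems with branch-and-cut: extending shrinking and exact subcycle elimination separation algorithms. arXiv:2004.14574, 2020.

[17] R. Krishnaswamy, S. Li and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. arXiv:1711.01323, 2017.

[18] H. Li. Reducing prize-collecting stroll and related routing problems to prize-collecting TSP. arXiv:2606.18157, 2026.

[19] I. Post and C. Swamy. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. In *Proceedings, 26th ACM-SIAM Symp. on Discrete Algorithms*, 2015.

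[20] R. Ravi, R. Sundaram, M. Marathe, D. Rosenkrantz and S. Ravi. Spanning trees short or small. In *Proceedings, 5th ACM-SIAM Symp. on Discrete Algorithms*, pp 546–555, 1994.

[21] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26:362–391, 1983.
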